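# When Informed Nodes Outweigh Active Ones: The Approximation Threshold of Weighted Information Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted information coverage values each active node of a cascade at 1, and each informed but inactive node at $\lambda$. It has been studied for $\lambda\le1$, where it is monotone and submodular. However, a campaign that pays its users for sharing has $\lambda>1$, and then both properties fail. In this paper we determine the best approximation ratio achievable in polynomial time for every $\lambda\ge1$ in the independent cascade model. It falls below $1-1/e$ as soon as $\lambda>1$, follows an explicit curve up to $\lambda^*\approx1.688$, and equals $1/\lambda$ from there on. The hardness holds already on acyclic networks. For the linear threshold model on acyclic networks, we give an algorithm with ratio $\Omega(1/\log\lambda)$. The two models, which have the same threshold for $0<\lambda\le1$, are thus exponentially far apart on these networks for large $\lambda$.

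## 1. Introduction

A message in a social network is passed on by some users and merely seen by others. Influence maximization [Kempe et al. 2003] counts only the first group, the set $A$ of *active* nodes. Wang et al. [2015] added the second group, the set $L$ of *informed* nodes, which are inactive but have an active in-neighbour. They proposed to choose a seed set $S$ that maximizes
$$W(S)=\mathbb E|A|+\lambda\,\mathbb E|L|,\qquad \lambda\in[0,1].$$
They proved that $W$ is monotone and submodular in the independent cascade (IC) model and in the linear threshold (LT) model. The greedy algorithm therefore has ratio $1-1/e-\epsilon$. For $0<\lambda\le1$ this is optimal in both models, because arcs of weight zero encode maximum coverage [Feige 1998].

However, the restriction $\lambda\le1$ excludes a natural kind of campaign. Suppose that every user reached is worth 1 to an advertiser, who pays a fee $c\in(0,1)$ to each user who shares the message. The profit is $(1-c)W(S)$ with $\lambda=1/(1-c)>1$. The advertiser needs active nodes to carry the message, but would rather inform any given user than activate them. An extra seed can now lower the objective, and the greedy analysis no longer applies.

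We therefore ask how well $W$ can be maximized when informed nodes are worth more than active ones. The answer is expressed by
$$\rho(\lambda)=\min_{0\le p\le1}\frac{1+(\lambda-1)e^{-p}-\lambda e^{-1}}{\lambda-(\lambda-1)p},\qquad \alpha(\lambda)=\min\Big\{\rho(\lambda),\ \frac1\lambda\Big\}.\tag{1}$$
Our contributions are as follows.

- For every fixed $\lambda\ge1$, we prove that a ratio of $\alpha(\lambda)+\epsilon$ is NP-hard to achieve in the IC model, even on bipartite networks with positive probabilities (Theorem 3).
- We give an algorithm with ratio $\alpha(\lambda)-\epsilon$ on all networks, in both models (Theorem 8). Hence $\alpha(\lambda)$ is the exact threshold of the IC model.
- We give an algorithm with ratio $1/(26\ln(1+\lambda))$ for the LT model on acyclic networks (Theorem 9). For large $\lambda$, no such algorithm exists for the IC model unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

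The table compares the threshold with the best guarantee that we know how to derive from earlier work.

| $\lambda$ | 1 | 1.25 | 1.5 | 1.688 | 2 | 4 |
|---|---|---|---|---|---|---|
| earlier guarantee $(1-1/e)/\lambda$ | 0.632 | 0.506 | 0.421 | 0.374 | 0.316 | 0.158 |
| threshold $\alpha(\lambda)$ | 0.632 | 0.615 | 0.601 | 0.592 | 0.500 | 0.250 |

**Overview.** Section 2 reviews earlier work. Section 3 defines the problem, proves the hardness result and develops the properties of the objective. Section 4 presents the two algorithms, and Section 5 concludes.

## 2. Related Work

The objective and its analysis for $\lambda\le1$ are due to Wang et al. [2015]. Kahr et al. [2024] also account for passive viewers and optimize reach and related measures. We know of no earlier treatment of $\lambda>1$.

Let $F(S)=\mathbb E|A|+\mathbb E|L|$. For $\lambda>1$ we have $F\le W\le\lambda F$, so running greedy on $F$ gives the ratio $(1-1/e)/\lambda$, up to sampling error. This is an instance of the sandwich method of Lu et al. [2015].

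One can also write $W=\lambda F-(\lambda-1)\mathbb E|A|$, a difference of submodular functions. Such differences admit no multiplicative guarantee in general [Iyer and Bilmes 2012], and the difference of two influence functions is hard to approximate within $n^{1-\epsilon}$ [He and Kempe 2015]. Tang et al. [2018] charge a cost to every active node and give heuristics with instance-dependent bounds. The guarantees of Harshaw et al. [2019] need the subtracted term to be modular, which $\mathbb E|A|$ is not.

Closest in technique are the tight results for coverage with concave rewards by Dudycz et al. [2020] and Barman et al. [2021]. They round a linear program, following Ageev and Sviridenko [2004], and prove hardness with the partition systems of Feige [1998]. We use the same framework. Their theorems require a reward that is nondecreasing and concave in the number of times an element is covered. Ours rises and then falls, as in unique coverage [Demaine et al. 2008], and it depends on how the node is reached. The threshold accordingly has two branches, each with its own hard instances.

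On acyclic networks, LT influence can be computed exactly [Chen et al. 2010], but maximizing it is APX-hard [Liu and Tao 2026]. Our algorithm for this case borrows two classical tools from Markov chains: the last-exit decomposition (see [Spitzer 1976]) and the moment bound of Khas'minskii [1959].

## 3. Problem Formulation

### 3.1 Problem Definition

Let $G=(V,E)$ be a directed graph on $n$ nodes, and let $1\le k\le n$. Throughout, $\lambda\ge1$ is rational and $\mu=\lambda-1$.

We describe both models by their random live-arc graphs [Kempe et al. 2003]. In the IC model, each arc $(u,v)$ is live independently with probability $p_{u,v}$. In the LT model, each node $v$ independently chooses at most one live incoming arc, taking $(u,v)$ with probability $q_{u,v}$.

Let $R_v$ be the set of nodes that reach $v$ by live arcs, including $v$ itself. This is the reverse reachable set of Borgs et al. [2014]. Let
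$$B_v=\Big(\bigcup_{(u,v)\in E}R_u\Big)\setminus R_v .$$
Then $v\in A$ exactly when $S$ meets $R_v$. Likewise, $v\in L$ exactly when $S$ misses $R_v$ and meets $B_v$.

**Definition 1 (Weighted Information Coverage Maximization).** Given $G$, the model and $k$, find a set $S$ with $|S|\le k$ that maximizes $W(S)=\mathbb E|A|+\lambda\mathbb E|L|$. We write $\mathrm{OPT}$ for the maximum, which is at least 1.

An algorithm has *ratio* $c$ if it returns a set with $W(S)\ge c\cdot\mathrm{OPT}$ with probability at least $0.99$. We treat $k$ as a budget because $W$ is not monotone. The IC threshold is unchanged if exactly $k$ seeds are required (see the end of Section 4.2).

For $p\in[0,1]$ and $t\ge0$, put
$$\phi_p(t)=1+\mu e^{-pt}-\lambda e^{-t}.$$
This is the expected value of a node with a Poisson($t$) number of active in-neighbours, each of which activates it with probability $p$. With exactly one such in-neighbour, the value is $\lambda-\mu p$. By (1), $\rho(\lambda)$ is the smallest ratio $\phi_p(1)/(\lambda-\mu p)$.

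This ratio equals $1-1/e$ at $p=0$ and at $p=1$. For $\lambda>1$ its numerator is strictly convex in $p$ and its denominator is linear, so $\rho(\lambda)<1-1/e$. Moreover,
$$\lambda\rho(\lambda)=\min_p\ \big(1-e^{-1}+\mu(e^{-p}-e^{-1})\big)\cdot\frac{\lambda}{\lambda(1-p)+p}$$
is strictly increasing in $\lambda$. Hence the two branches of $\alpha$ cross only once. Numerically, they cross at $\lambda^*\approx1.688$.

**Lemma 2.** *Let $T_p(t)=\phi_p(1)+\phi_p'(1)(t-1)$. Then:*

*(a) $\phi_p(t)\ge t\,\phi_p(1)$ for $0\le t\le1$.*

*(b) $T_p$ is increasing, and $0\le\phi_p(t)\le T_p(t)$ for all $t\ge0$.*

*Proof.* We have $\phi_p'(t)=e^{-t}\big(\lambda-\mu pe^{(1-p)t}\big)$. Both factors are nonincreasing in $t$. The second factor is at least 1 at $t=1$, because $pe^{1-p}\le1$. So $\phi_p'$ is nonincreasing as long as it is positive, which includes $[0,1]$, and once it is nonpositive it stays so.

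In particular $\phi_p$ is concave on $[0,1]$, and $\phi_p(0)=0$ gives (a). Also $\phi_p'(t)\ge\phi_p'(1)>0$ for $t\le1$, and $\phi_p'(t)\le\phi_p'(1)$ for $t\ge1$. This gives the upper bound in (b). Finally, $\phi_p(t)\ge1-e^{-t}\ge0$. ∎

### 3.2 Computational Complexity

We reduce from $h$-ary label cover. An instance consists of a regular $h$-uniform hypergraph $(\mathcal V,\mathcal E)$, a label set $\Sigma$, and maps $\pi_{f,u}:\Sigma\to[K]$ for all $u\in f\in\mathcal E$. A labeling assigns a label to each vertex. It satisfies a hyperedge $f$ *strongly* if the labels of all $h$ vertices of $f$ have the same image under these maps. It satisfies $f$ *weakly* if the labels of some two vertices of $f$ do.

We use the following result [Barman et al. 2021, Proposition 3.2]. For every $h\ge2$ and $\delta>0$, and every sufficiently large constant $K$, it is NP-hard to distinguish two cases.

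- **Yes:** some labeling strongly satisfies every hyperedge.
- **No:** every labeling weakly satisfies at most a $\delta$ fraction of the hyperedges.

**Theorem 3.** *Fix $\lambda\ge1$ and $\epsilon>0$. In the IC model it is NP-hard to approximate $\mathrm{OPT}$ within a factor $\alpha(\lambda)+\epsilon$. This holds even when all arcs go from one side of a bipartition to the other and have positive probability.*

*Proof.* Take a label cover instance with $h$ a large constant, $\delta=h^{-5}$ and $K\ge2$. The network has two further parameters, a rational $p\in(0,1]$ and an integer $g\ge0$.

*Construction.* The budget is $k=|\mathcal V|$. There is a *candidate* $(u,\ell)$ for each $u\in\mathcal V$ and $\ell\in\Sigma$. There is a *target* $(f,z)$ for each $f\in\mathcal E$ and $z\in[h+g]^K$. For $f=(u_1,\dots,u_h)$ and $r=\pi_{f,u_i}(\ell)$, we add an arc from $(u_i,\ell)$ to $(f,z)$

- with propagation probability $p$ if $z_r=i$, and
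- with propagation probability 1 if $z_r>h$.

There are no other arcs. Since $|\mathcal E|\ge k/h$, the number of targets is $N=|\mathcal E|(h+g)^K\ge hk$.

*Yes case.* Seed the $k$ candidates given by the labeling. Let $r$ be the common image on a hyperedge $f$. Every target $(f,z)$ with $z_r\le h$ has exactly one seeded in-neighbour, whose arc has probability $p$. Therefore
$$\frac{\mathrm{OPT}}N\ge\frac{h}{h+g}\,(\lambda-\mu p).\tag{2}$$

*No case.* Let $|S|\le k$. Let $S_u$ be the set of labels seeded at $u$, and put $m_f=\sum_{u\in f}|S_u|$. By regularity, the average of $m_f$ is at most $h$.

Call $f$ *bad* if $m_f>h^2$, or if two distinct vertices of $f$ have seeded labels with the same image. At most a $1/h$ fraction of the hyperedges have $m_f>h^2$. Now give each $u$ a uniformly random label from $S_u$, or any label if $S_u$ is empty. Every other bad hyperedge is weakly satisfied with probability at least $h^{-4}$, so these form at most a $\delta h^4=1/h$ fraction. In total, at most a $2/h$ fraction of the hyperedges are bad.

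Let $w_f\in[0,\lambda]$ be the expected value of the target $(f,z)$, for uniformly random $z$, when only the candidates in $S$ are seeded. The seeds themselves contribute at most $k$, and targets have no outgoing arcs. Hence
$$\frac{W(S)}N\le\frac1h+\operatorname*{avg}_f w_f .\tag{3}$$

Suppose that $f$ is not bad. Let $J\subseteq[K]$ be the set of images of its seeded labels, and put $j=|J|\le m_f$. Each $r\in J$ comes from a single vertex $u_{i(r)}$ of $f$. The coordinates $z_r$, $r\in J$, are independent. We now make two choices of the parameters.

*First choice: $g=0$.* The target has no seeded in-neighbour with probability $(1-1/h)^j$. By the inequality $a^j-b^j\le ja^{j-1}(a-b)$ with $a=e^{-1/h}$ and $b=1-1/h$, this probability is at least $e^{-j/h}-1/h$.

Each $r\in J$ independently yields a live arc from a seed with probability at least $p/h$. So the target is inactive with probability at most $e^{-pj/h}$. By Lemma 2(b),
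$$w_f=1+\mu\Pr[\text{inactive}]-\lambda\Pr[\text{no seeded in-neighbour}]\le\phi_p(j/h)+\frac\lambda h\le T_p(m_f/h)+\frac\lambda h .$$
For a bad hyperedge, $w_f\le T_p(m_f/h)+\lambda$, since $T_p\ge0$. The function $T_p$ is affine and increasing, and $m_f/h$ has average at most 1. So (3) gives
$$W(S)/N\le\phi_p(1)+4\lambda/h .$$
Compare this with (2). For $p$ close to the minimizer in (1) and $h$ large, the ratio of the two bounds is below $\rho(\lambda)+\epsilon$.

*Second choice: $h=g^2$ and $p=1/h$.* Put $\theta=g/(h+g)$. For the target to be informed, some $r\in J$ must have $z_r=i(r)$, and no $r'\in J$ may have $z_{r'}>h$. This has probability at most
$$\frac{j}{h+g}(1-\theta)^{j-1}=\frac1g\cdot j\theta(1-\theta)^{j-1}\le\frac1g,$$
because $j\theta(1-\theta)^{j-1}$ is a binomial probability. So $w_f\le1+\lambda/g$, and (3) gives
$$W(S)/N\le1+\lambda/g+3\lambda/h .$$
As $g\to\infty$, this bound tends to 1, while the bound in (2) tends to $\lambda$. For large $g$ their ratio is below $1/\lambda+\epsilon$. ∎

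On these networks $W$ can be computed exactly in polynomial time. A randomized polynomial-time algorithm with ratio $\alpha(\lambda)+\epsilon$ would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 3.3 The Properties of the Objective Function

For every $\lambda>1$, the function $W$ is neither monotone nor submodular in either model. Take nodes $s_1,s_2,s_3$ and $d>2/\mu$ further nodes. Join $s_1$ to each further node with weight 0. Join $s_2$ to $s_3$, and $s_3$ to each further node, with weight 1. Adding $s_2$ to $\{s_1\}$ changes $W$ by $2-d\mu<0$. Adding it to the larger set $\{s_1,s_3\}$ changes $W$ by $+1$.

In place of submodularity we use two concave upper bounds. For $x\in[0,1]^V$, write $x(T)=\sum_{s\in T}x_s$. The first bound is
$$U_1(x)=\sum_v\mathbb E\big[\min\{1,x(R_v)+x(B_v)\}+\mu\min\{1,x(B_v)\}\big]$$
on the polytope $\mathcal P_1=\{x\in[0,1]^V:x(V)\le k\}$. At the indicator vector of $S$, an active node contributes at least 1 and an informed node contributes $\lambda$. Hence $\max_{\mathcal P_1}U_1\ge\mathrm{OPT}$.

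The second bound is for LT networks that are *acyclic*, meaning that the arcs of positive weight form no directed cycle. Number the nodes so that $u<v$ for each such arc $(u,v)$. Then $R_v$ is a path descending from $v$, and the following holds.

> (∗) For every $v$, whether $s\in R_v$ depends only on the choices of nodes greater than $s$. The path $R_s$ depends only on the choices of nodes at most $s$. If $s\in R_v$, the part of $R_v$ from $s$ downwards is $R_s$.

Let $\kappa(v,s)=\Pr[s\in R_v]$. These numbers are computed from $\kappa(s,s)=1$, $\kappa(v,s)=0$ for $v<s$, and $\kappa(v,s)=\sum_uq_{u,v}\kappa(u,s)$ for $v>s$. Define
$$\mathcal P_2=\Big\{x\in\mathcal P_1:\ \sum_s\kappa(v,s)x_s\le1\ \text{ for all }v\Big\},\qquad U_2(x)=\sum_v\mathbb E\big[x(R_v)+2\lambda\min\{1,x(B_v)\}\big].$$

The new constraints say that every path $R_v$ carries at most one seed in expectation. An optimal seed set need not satisfy them. The next theorem shows that it can be thinned to a point that does.

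**Theorem 4.** *In an acyclic LT network, $\max_{\mathcal P_2}U_2\ge\mathrm{OPT}$.*

*Proof.* Let $S$ be optimal. For $s\in S$, let $D_s$ be the event $R_s\cap S=\{s\}$, and put $x_s=\Pr[D_s]$. Put $x_s=0$ outside $S$. Then $x\in\mathcal P_1$.

Fix a node $v$. If $R_v$ meets $S$, its smallest seed is the only $s\in R_v\cap S$ for which $D_s$ holds. By (∗),
$$\mathbb E\,x(R_v)=\sum_{s\in S}\Pr[s\in R_v]\Pr[D_s]=\sum_{s\in S}\Pr[s\in R_v,\ D_s]=\Pr[v\in A]\le1.\tag{4}$$
Hence $x\in\mathcal P_2$.

Now put $X=x(B_v)$. Let $C_s$ be the event that $s\in B_v$ and $x(B_v\cap\{s,\dots,n\})\le1$. By (∗), $C_s$ depends only on the choices of nodes greater than $s$, so it is independent of $D_s$. In every outcome, the sum of $x_s$ over those $s$ for which $C_s$ holds is at most $\min\{1,X\}$.

Suppose that $v\in L$, and let $s$ be the smallest seed in $B_v$. Then $R_s\subseteq B_v\cup R_v$, and $R_v$ contains no seed, so $D_s$ holds. If also $X\le1$, then $C_s$ holds. Therefore
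$$\Pr[v\in L]\le\Pr[X>1]+\sum_{s\in S}\Pr[C_s]\,x_s\le2\,\mathbb E\min\{1,X\}.\tag{5}$$
Adding (4) to $\lambda$ times (5), and summing over $v$, gives $U_2(x)\ge W(S)$. ∎

The constraints of $\mathcal P_2$ control the tail of $x(R_v)$ as well as its mean.

**Lemma 5.** *In an acyclic LT network, let $x\in\mathcal P_2$ and $Y=x(R_v)$. Then $\mathbb EY^j\le j!\,\mathbb EY$ for all $j\ge1$. Consequently $\mathbb E[e^{Y/2}-1]\le\mathbb EY$.*

*Proof.* Expand $Y^j$ and sort the indices. By (∗),
$$\mathbb EY^j\le j!\sum_{s_1\ge\dots\ge s_j}\kappa(v,s_1)x_{s_1}\,\kappa(s_1,s_2)x_{s_2}\cdots\kappa(s_{j-1},s_j)x_{s_j}.$$
Sum over $s_j,s_{j-1},\dots,s_2$ in turn. Each of these sums is at most 1, and what remains is $j!\,\mathbb EY$. The second claim follows from the exponential series and $\sum_{j\ge1}2^{-j}=1$. ∎

## 4. Solutions

Both algorithms maximize one of the bounds of Section 3.3 and round the result.

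### 4.1 Sampling and Rounding

For $x\in\mathcal P_1$ and a rate $\tau\in(0,1]$, let $S(\tau x)$ be the set obtained from $k$ independent draws. Each draw returns node $s$ with probability $\tau x_s/k$, and returns nothing with the remaining probability.

> **Algorithm 1: Sample, Relax and Round**
>
> **Input:** a network, a budget $k$, a pair $(U,\mathcal P)$ from Section 3.3, a rate $\tau$, and $\epsilon>0$.
>
> 1. Sample $M=\mathrm{poly}(n,\lambda,1/\epsilon)$ live-arc graphs. Let $\hat U$ and $\hat W$ be the sample averages corresponding to $U$ and $W$.
> 2. Find $x\in\mathcal P$ that maximizes $\hat U$. This is a linear program.
> 3. Fix the $k$ draws of $S(\tau x)$ one at a time, never decreasing the conditional expectation of $\hat W$.
> 4. Return the resulting set $S$.

With $j$ draws left, a set $T$ that has not yet been met is missed with probability $(1-\tau x(T)/k)^j$. So the conditional expectations in Step 3 are explicit, and the running time is polynomial in the input size, $\lambda$ and $1/\epsilon$.

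**Lemma 6.** *Let $0<c\le1$. Suppose that $\max_{\mathcal P}U\ge\mathrm{OPT}$, and that $\mathbb E\,W(S(\tau x))\ge c\,U(x)$ for all $x\in\mathcal P$. Then Algorithm 1 has ratio $c-\epsilon$.*

*Proof.* On each live-arc graph, the quantities averaged in $\hat W$ and $\hat U$ lie in $[0,3\lambda n^2]$. The latter is also $3\lambda n^2$-Lipschitz in the maximum norm. Apply Hoeffding's inequality, with a union bound over all seed sets and over a grid in $[0,1]^V$ of inverse-polynomial mesh. For a suitable polynomial $M$, with probability at least $0.99$, we have $|\hat W-W|\le\epsilon/4$ and $|\hat U-U|\le\epsilon/4$ everywhere.

In that event $U(x)\ge\mathrm{OPT}-\epsilon/2$, and
$$W(S)\ge\mathbb E\,\hat W(S(\tau x))-\epsilon/4\ge c\,U(x)-\epsilon/2\ge(c-\epsilon)\,\mathrm{OPT}.\qquad∎$$

**Lemma 7.** *Fix a live-arc graph and a node $v$. Put $a=\tau x(R_v)$, $b=\tau x(B_v)$ and $\gamma=(1-a/k)^k$, so that $1-a\le\gamma\le e^{-a}$. Over the draws,*
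$$\Pr[v\in A]=1-\gamma,\qquad\Pr[v\in L]\ge\gamma\,(1-e^{-b}).$$

*Proof.* The draws miss $R_v$ with probability $\gamma$. They miss $R_v\cup B_v$ with probability
$$\Big(1-\frac{a+b}k\Big)^k\le\gamma\Big(1-\frac bk\Big)^k\le\gamma e^{-b}.\qquad∎$$

### 4.2 An Optimal Algorithm for the IC Model

**Theorem 8.** *For every $\lambda\ge1$ and every IC or LT network, Algorithm 1 with $(U_1,\mathcal P_1)$ and $\tau=1$ has ratio $\alpha(\lambda)-\epsilon$.*

*Proof.* Fix a live-arc graph and a node $v$, and use the notation of Lemma 7. Put $\beta=\lambda(1-e^{-b})$. The expected value of $v$ is at least $1-\gamma(1-\beta)$. Since $0\le\gamma\le e^{-a}$, this is at least
$$H(a,b):=1-e^{-a}\max\{0,1-\beta\}=\min\big\{1,\ 1+\mu e^{-a}-\lambda e^{-a-b}\big\}.$$
The contribution of $v$ to $U_1$ is $u(a,b)=\min\{1,a+b\}+\mu\min\{1,b\}$. By Lemma 6, it suffices to show that $H(a,b)\ge\alpha(\lambda)\,u(a,b)$ for all $a,b\ge0$.

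The first expression for $H$ shows that it is nondecreasing in both arguments. Replace $b$ by $\min\{b,1\}$, and then replace $a$ by $\min\{a,1-b\}$. This leaves $u$ unchanged and does not increase $H$. So we may assume that $t=a+b\le1$. The case $t=0$ is trivial.

Otherwise put $p=a/t$. Then
$$u=t(\lambda-\mu p)\qquad\text{and}\qquad H=\min\{1,\phi_p(t)\}.$$
Since $u\le\lambda$, we have $1\ge u/\lambda$. By Lemma 2(a) and the definition of $\rho$, we have $\phi_p(t)\ge t\,\phi_p(1)\ge\rho(\lambda)\,u$. Hence $H\ge\alpha(\lambda)\,u$. ∎

Theorems 3 and 8 show that $\alpha(\lambda)$ is the approximation threshold of the IC model, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For the advertiser of Section 1, the threshold is exactly $1-c$ once the fee $c$ exceeds $1-1/\lambda^*\approx0.41$.

The threshold is the same if exactly $k$ seeds are required. The Yes case of Theorem 3 already uses $k$ seeds. For the algorithm, raise $x$ until $x(V)=k$, which does not decrease $U_1$. Pivotal sampling returns exactly $k$ nodes, with marginals $x$ and negatively associated indicators [Brändén and Jonasson 2012]. It therefore misses $R_v$ with some probability $\gamma\le e^{-a}$, and misses $R_v\cup B_v$ with probability at most $\gamma e^{-b}$. The proof above uses nothing else about the rounding. In place of Step 3, keep the best of polynomially many such samples under $\hat W$.

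### 4.3 A Logarithmic Ratio for the Acyclic LT Model

The factor $1/\lambda$ is lost when the rounded seeds activate nearly every node they reach. By Lemma 5, a logarithmic reduction of the rate prevents this for points of $\mathcal P_2$.

**Theorem 9.** *For every $\lambda\ge1$ and every acyclic LT network, Algorithm 1 with $(U_2,\mathcal P_2)$ and suitable $\tau$ and $\epsilon$ has ratio $1/(26\ln(1+\lambda))$.*

*Proof.* Choose a rational $\tau$ with $0.99\le4\tau\ln(1+\lambda)\le1$. Then $\tau<0.361$. Fix $x\in\mathcal P_2$ and a node $v$, and put $Y=x(R_v)$ and $Z=\min\{1,x(B_v)\}$. All probabilities below are over both the live-arc graph and the draws.

By Lemma 7, and Lemma 5 with $j=2$,
$$\Pr[v\in A]\ge\mathbb E\big[\tau Y-\tau^2Y^2/2\big]\ge\tau(1-\tau)\,\mathbb EY.\tag{6}$$

In Lemma 7 we have $\gamma\ge1/2$ whenever $Y\le1/(2\tau)$. By concavity we also have $1-e^{-b}\ge(1-e^{-\tau})Z\ge\tau(1-\tau)Z$. Since $Z\le1$,
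$$\Pr[v\in L]\ge\frac{\tau(1-\tau)}2\Big(\mathbb EZ-\Pr\big[Y>1/(2\tau)\big]\Big).\tag{7}$$

Markov's inequality and Lemma 5 give
$$\Pr\big[Y>1/(2\tau)\big]\le\frac{\mathbb EY}{e^{1/(4\tau)}-1}\le\frac{\mathbb EY}\lambda .$$
So the loss in (7), even after multiplication by $\lambda$, is at most half of the bound in (6). Thus
$$\Pr[v\in A]+\lambda\Pr[v\in L]\ge\frac{\tau(1-\tau)}2\big(\mathbb EY+\lambda\mathbb EZ\big)\ge\frac{\tau(1-\tau)}4\,\mathbb E\big[Y+2\lambda Z\big].$$

Summing over $v$ gives $\mathbb E\,W(S(\tau x))\ge c\,U_2(x)$, where $c=\tau(1-\tau)/4\ge0.0395/\ln(1+\lambda)$. Theorem 4 and Lemma 6, with $\epsilon=0.001/\ln(1+\lambda)$, complete the proof. ∎

The networks of Theorem 3 are acyclic, so Theorems 3 and 9 separate the two models on the same class of graphs. The ratio in Theorem 9 exceeds $1/\lambda$ for all $\lambda\ge127$. We have not optimized the constant.

## 5. Conclusion

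We studied weighted information coverage when an informed node is worth more than an active one. Although the objective is neither monotone nor submodular, its approximability in the IC model can be determined exactly: the threshold is $\min\{\rho(\lambda),1/\lambda\}$. In the acyclic LT model, the nodes that activate a given node lie on a Markov path, and this reduces the loss from linear to logarithmic in $\lambda$.

Two questions about the LT model remain open. We do not know whether the logarithm in Theorem 9 is necessary. We also do not know whether that theorem extends to networks with cycles, where property (∗) fails and our best ratio is $\alpha(\lambda)-\epsilon$.
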